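# The Price of Distrust among Peers with Partial Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A reputation system lets each participant learn from the experience of others, some of whom lie. We determine what the lies cost in the partial access model of Awerbuch, Patt-Shamir, Peleg and Tuttle, where each of $n$ players searches for a good object within its own subset of $m$ objects. Any number of players may be Byzantine, the billboard keeps posts in order, and the adversary sees past coin flips but not future ones.

For *every* access graph, we characterize the minimax expected number of bad probes by honest players up to polylogarithmic factors: it is $n$ plus a simple combinatorial parameter of the graph. Players who know whom to trust make at most $m$ bad probes. Players who work alone make at most $|E|$, the number of edges. We show that untrusting players need only $\tilde O(n+\sqrt{m|E|})$, and that this geometric mean is tight up to subpolynomial factors on Ruzsa–Szemerédi graphs. In particular, the worst case for $n$ players and $n$ objects is $n^{3/2\pm o(1)}$, against $O(n\log n)$ under full access.

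Our algorithm takes exponential time. Under the planted clique conjecture, no polynomial-time algorithm is within a factor $n^{1/2-\varepsilon}$ of the optimum on all graphs.

**Keywords:** Reputation systems, Byzantine players, graph containers, Ruzsa–Szemerédi graphs.

## 1 Introduction

Most advice is about things we cannot use. The best plumber in another city will not come to our house, and an excellent supplier may not stock the part we need. Yet the choices of different people overlap, so a review site could still be of great value. If everyone told the truth, each bad plumber would be hired only once. How much of this value survives when reviewers may lie?

Awerbuch, Patt-Shamir, Peleg and Tuttle [4] made the question precise. There are $n$ players and $m$ objects. Each object is good or bad, and a player learns which by probing it. Players post their findings on a billboard, and the dishonest ones post whatever they like. When everyone can probe everything, the answer in [4] is reassuring: the honest players make $O(m+n\log n)$ bad probes in total. Distrust adds only a logarithmic charge per player.

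In the *partial access model*, each player can probe only its neighbors in a bipartite graph, and much less is known. Theorem 4.1 of [4] bounds the work of a group whose members share a good object. It gives no savings when each honest player needs a different object, and an example in [4] shows that following recommendations can then be no better than searching alone. The example does not say whether the fault lies with the algorithm or with the problem. That paper points out how hard it is even to measure the help a player can expect, and leaves tighter bounds as an open question.

**Contributions.** We determine the optimal total cost, up to polylogarithmic factors, on every access graph. The upper bounds assume an ordered billboard and an adversary that cannot foresee coin flips (Section 2). Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n+m)$.

Our algorithm maintains a pool of *experts*. Each expert bets on which objects the players will end up recommending, and gains or loses weight accordingly. Each player has a fixed ranking of its objects and searches as follows.

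> **The WAGER Rule:** Toss a fair coin. On heads, probe an accessible object with probability inversely proportional to its rank. On tails, do the same after scaling each probability by the weight of the experts that bet on you recommending that object.

The main step is to show that, whatever the honest players and good objects are, there are experts with short descriptions and few bets that serve all the honest players. We obtain the following results.

- **Every graph (Section 3).** We define the *distrust number* $\pi(G)$ of an access graph and prove that the optimal cost is $\tilde\Theta(n+\pi(G))$. The algorithm ignores negative reports, while the lower bound allows them. So in the worst case over environments, complaints are worth at most a polylogarithmic factor.
- **A square-root law (Section 4).** The cost is always $\tilde O(n+\sqrt{m|E|})$. This is tight up to subpolynomial factors for every number of players, number of objects and bound on the degree. With $n$ players, $n$ objects and degree $d$, a bad object is probed about $\sqrt d$ times on average in the worst case, as opposed to once with trust. Distrust can therefore cost a polynomial factor, whatever the algorithm.
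- **Cheap graphs (Section 4).** The cost is $\tilde O(n+m)$ if each player's objects form an interval on a line, or if the graph is biregular with near-optimal spectral expansion. No two players need share a good object.
- **Computation (Section 5).** Our algorithm takes exponential time. Under the planted clique conjecture, polynomial-time players cannot match it on all graphs.

**Related work.** The closest work is [4]. Its successors [5, 6] refine the analysis of collaborative search with full access. Awerbuch and Kleinberg [3] and Awerbuch and Hayes [2] allow the quality of objects to change over time. DSybil [18] limits the influence of fake voters on a user's recommendations. Christiano gives guarantees for every set of honest users who accept or reject proposed interactions [10], or who choose among experts with full feedback [11]. We know of no earlier improvement on the partial access bounds of [4], and of no earlier lower bound separating that model polynomially from $n+m$.

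We borrow several techniques. The weight update combines the importance weighting of Exp4 [1] with the weight-preserving updates used for specialists [12], which Christiano [11] applied to dishonest users. Encoding a large hidden structure by a small fingerprint is the container method [14, 7, 16]. Letting dishonest players imitate the honest players of another world is a standard symmetry argument, used for billboard search in [5]. The hard graphs of Section 4 are blow-ups of the construction of Ruzsa and Szemerédi [15]. Hiding one induced matching among many in such graphs is familiar from streaming lower bounds [13].

## 2 Model

An *access graph* is a bipartite graph $G=(P,O,E)$ with $n$ players $P$ and $m$ objects $O$. The neighborhood $N(u)$ of a player $u$ is its *menu*. To avoid trivialities, every menu has at least two objects and every object is in some menu. The graph is public.

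An *operating environment* consists of a set $H$ of honest players, a set $Y$ of good objects, and an adversary. Every honest player has a good object in its menu. The sets $H$ and $Y$ are fixed before the execution, and the players know neither the sets nor their sizes.

An execution is a sequence of atomic steps. In a step of an honest player, it reads the billboard, probes an object in its menu, learns whether the object is good, and posts. The billboard records the author and the order of all posts. The adversary decides who takes each step and what the dishonest players post. It may use everything that has happened so far, including past coin flips.

The *cost* of an execution is the number of probes of bad objects by honest players. Let $\mathrm{opt}(G)$ be the infimum, over randomized algorithms, of the worst-case expected cost over operating environments.

This differs from [4] in two ways. The billboard there is a table rather than an ordered log. The adversary there sees future coin flips, but the schedule is fixed in advance. Our lower bounds hold in both models, since they use a round-robin schedule and dishonest players that simply run the algorithm on false values. They hold even if a trusted center chooses all probes. Our upper bounds are proved only for the model defined here.

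We write $\ell=\lceil\log_2(n+m)\rceil+2$.

## 3 The cost of an arbitrary access graph

**Notation.** A *ranking* $\rho$ gives each player $u$ a bijection $\rho_u:N(u)\to\{1,\dots,|N(u)|\}$. The *rank* of an edge $(u,o)$ is $\rho_u(o)$. For real $D>0$, let $\mathrm{top}_u(D)=\{o\in N(u):\rho_u(o)\le D\}$. For a set of edges $S$, let
$$\mathrm{load}_S(u)=|\{(v,o)\in S: o\in N(u)\}| .$$

**Definition 3.1** *A ranking $\rho$ **buries** a set of edges $S$ if $\mathrm{load}_S(u)\le\rho_u(o)$ for every $(u,o)\in S$. The **distrust number** of $G$ is*
$$\pi=\pi(G)=\min_\rho\ \max\{|S| : \rho\text{ buries }S\}.$$

To see what this measures, suppose that $S$ is buried and its ranks are all about $r$. Sample its edges with probability a little below $1/r$. Most sampled edges form an induced matching. If its endpoints are the honest players and the good objects, then no honest player can use another's recommendation. Each of about $|S|/r$ players must go $r$ places down its ranking, for a total of about $|S|$ probes. The next theorem says that this is essentially the only obstacle, even for adaptive algorithms and colluding liars.

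**Theorem 3.1** *For every access graph $G$,*
$$\Omega\!\left(n+\pi(G)/\ell^{3}\right)\ \le\ \mathrm{opt}(G)\ \le\ O\!\left(n\ell+\pi(G)\,\ell^{5}\right).$$

### 3.1 Algorithm

Fix a ranking $\rho$ that attains $\pi$. Define the *stake* of an edge by
$$x(u,o)=\frac1{\ell\,\rho_u(o)} .$$
The stakes at any one player sum to at most $1$. For a set of edges $F$, let $x(F)$ be its total stake, and let $x_u(F)$ be the total stake of its edges at $u$.

**Definition 3.2** *Let $r,s$ be positive integers and let $B\subseteq O$. A player $u$ is **$(r,s)$-blind** to $B$ if $|\mathrm{top}_u(D)\cap B|\le D/s$ for every real $D\ge r$. An **$(r,s)$-witness** of an object $o$ in $B$ is a neighbor $u$ of $o$ that is $(r,s)$-blind to $B$ and has $\rho_u(o)\ge r$.*

A player that is blind to $B$ is also blind to every subset of $B$.

**Experts.** A *symbol* is either an object or a triple $(s,u,D)$ with $s\in\{1,2,4,\dots,2^{\ell-1}\}$, $u\in P$ and $D\in\{1,\dots,m\}$. There are $M=m+\ell nm$ symbols. An *expert* is a pair $(r,\Phi)$, where $r\le m$ is a power of two and the *fingerprint* $\Phi$ is any set of symbols. The expert bets on the set of edges $F$ computed as follows.

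1. Start with $B=O$ and $F=\emptyset$.
2. For $s=1,2,4,\dots,2^{\ell-1}$, perform the following *stage*.
   - (a) For every triple $(s,u,D)\in\Phi$, remove $\mathrm{top}_u(D)$ from $B$.
   - (b) Find all objects of $B$ that have fewer than $s$ $(r,s)$-witnesses in $B$. Add to $F$ the edges joining them to their witnesses. Then remove them from $B$.
3. For each player $u$, list the objects of $\Phi\cap N(u)$ of rank at least $r$, in order of rank. Add the edges from $u$ to these objects to $F$ one at a time, until their stakes sum to at least $1/(2\ell r)$ or the list ends.

The initial weight of $(r,\Phi)$ is $M^{-|\Phi|}$. The total initial weight is at most $\ell(1+1/M)^M\le e\ell$.

**Probes.** Let $w(u,o)$ be the fraction of the current total weight held by experts that bet on $(u,o)$. Let
$$z(u)=\sum_{o\in N(u)}x(u,o)\,w(u,o).$$

> **Algorithm WAGERALG, for player $u$:** A player that has found a good object keeps probing it. Otherwise it tosses a fair coin. On heads, or if $z(u)=0$, it probes $o$ with probability proportional to $x(u,o)$. On tails, if $z(u)>0$, it probes $o$ with probability $x(u,o)w(u,o)/z(u)$. When it first finds a good object, it posts a recommendation for it.

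Let $q(u,o)$ be the overall probability that a searching player $u$ probes $o$, given the current billboard. Put $\gamma(u,o)=x(u,o)/(2q(u,o))$. The two outcomes of the coin give, respectively,
$$\gamma(u,o)\le1\qquad\text{and}\qquad\gamma(u,o)\,w(u,o)\le z(u).\tag{1}$$

**Updates.** The weights are a function of the billboard. Only a player's first recommendation of an object in its own menu counts. When $u$ recommends $o$, the weight of each expert, with bets $F$, is multiplied by
$$1+\tfrac12\Big(\gamma(u,o)\,\mathbf 1[(u,o)\in F]-x_u(F)\Big).\tag{2}$$
Here $\gamma$ is evaluated just before the post. Thus an expert pays for its bets on $u$ only once, however long $u$ searches.

### 3.2 Upper Bound

Fix an operating environment. For $u\in H$, let $T_u$ be the number of steps in which $u$ is searching, including the step in which it succeeds. The cost is at most $\sum_{u\in H}T_u$. Let $x_u(F;Y)$ be the total stake of the edges of $F$ that join $u$ to good objects.

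We first show that the honest players do nearly as well as any expert.

**Lemma 3.2** *If an expert bets on $F$ and initially holds a fraction $\mu$ of the total weight, then*
$$\sum_{u\in H}\mathbf E[T_u]\;x_u(F;Y)\ \le\ 8\ln(1/\mu)+6\,x(F).$$

**Proof:** The weighted average of the factors (2) is $1+\frac12(\gamma(u,o)w(u,o)-z(u))$, which is at most $1$ by (1). So no recommendation, true or false, increases the total weight.

For the given expert, write the factor (2) as $1+(a-b)/2$, where $a=\gamma(u,o)\mathbf 1[(u,o)\in F]$ and $b=x_u(F)$ lie in $[0,1]$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and $(a-b)^2\le a+b$, the logarithm of the factor is at least $(a-3b)/4$.

The expert's weight never exceeds the initial total. Each player recommends at most once, so the values $b$ sum to at most $x(F)$. Hence, in every finite prefix of an execution,
$$\sum a\ \le\ 4\ln(1/\mu)+3\,x(F).$$

Now consider a step of a searching honest player $u$. Given the past, its expected contribution to $\sum a$ is
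$$\sum_{o\in Y:\,(u,o)\in F}q(u,o)\,\gamma(u,o)=\tfrac12\,x_u(F;Y).$$
All other contributions are nonnegative. Take expectations and let the length of the prefix grow. ∎

It remains to find good experts. The next two lemmas turn the definition of $\pi$ into a bound on sets of objects with many witnesses.

**Lemma 3.3** *Let $c\ge1$. If $\mathrm{load}_S(u)\le c\,\rho_u(o)$ for every $(u,o)\in S$, then $|S|\le4c\pi$.*

**Proof:** Keep each edge of $S$ independently with probability $1/(2c)$. Given that $(u,o)$ is kept, the expected number of other kept edges counted in the load of $u$ is at most $\rho_u(o)/2$. With probability at least $1/2$ this number is at most $\rho_u(o)-1$. The kept edges for which this happens form a buried set, whose expected size is at least $|S|/(4c)$. ∎

Put $\Pi=40\,\ell\pi$.

**Lemma 3.4** *If every object of $B$ has at least $s$ $(r,s)$-witnesses in $B$, then $s|B|\le\Pi$. In particular, $m\le\Pi$.*

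**Proof:** We select edges greedily. An object of $B$ is *open* while fewer than $s$ edges to it have been selected. Process the players that are $(r,s)$-blind to $B$ one at a time, always taking next a player with the most open objects in its menu. Let $a_u$ be this number when $u$ is processed. The values $a_u$ do not increase along the process.

- If $a_u\ge2r/s$, call $u$ *early*, and select its edges to all open objects.
- Otherwise call $u$ *late*, and select its edges of rank at least $r$ to open objects.

Each witness of an object selects its edge to that object if the object is still open. So exactly $s|B|$ edges are selected.

Let $S$ be the set of edges selected by late players. They all lead to objects that were open when the first late player was processed. Each late player has fewer than $2r/s$ such objects in its menu, and each object receives at most $s$ edges. So its load in $S$ is at most $2r$. All ranks in $S$ are at least $r$, and Lemma 3.3 gives $|S|\le8\pi$.

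Divide the early players into at most $\ell$ groups of the form $a\le a_u<2a$, with $a$ a power of two. Let $S$ now be the set of edges selected by one group. Looking at the moment when the first member of the group is processed, we get in the same way that
$$\mathrm{load}_S(u)\le2as\le2a_us$$
for every member $u$. Apply blindness with $D=a_us/2\ge r$. At most $a_u/2$ of the $a_u$ edges selected by $u$ have rank at most $D$. The others have rank above $a_us/2\ge\mathrm{load}_S(u)/4$. Lemma 3.3, applied to these other edges, gives $|S|/2\le16\pi$.

In total, $s|B|\le8\pi+32\ell\pi\le\Pi$. For the last claim take $r=s=1$ and $B=O$, so that every neighbor of an object is a witness. ∎

We now classify the honest players by how hard their search is. For $u\in H$, the quantity $\max_{D>0}|\mathrm{top}_u(D)\cap Y|/D$ lies in $[1/m,1]$. For each power of two $r\le m$, let $H_r$ be the set of honest players for which it lies in $(1/(2r),1/r]$. These sets partition $H$. Every $u\in H_r$ satisfies
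$$|\mathrm{top}_u(D)\cap Y|\le D/r\quad\text{for all }D>0.\tag{3}$$
In particular, its good objects all have rank at least $r$. Considering the maximizing $D$ shows also that
$$x_u(E;Y)\ge\frac1{2\ell r}.\tag{4}$$

**Lemma 3.5** *For each power of two $r\le m$, there is an expert $(r,\Phi)$, with bets $F$, such that*
$$|\Phi|\le\frac{4\ell\Pi}r,\qquad x(F)\le\frac{2\ell\Pi+2n}{\ell r},\qquad x_u(F;Y)\ge\frac1{2\ell r}\ \text{ for all }u\in H_r .$$

**Proof:** We construct $\Phi$ while running the procedure that computes $F$. We maintain the invariant that $|B|\le2\Pi/s$ at the start of stage $s$. It holds for $s=1$ because $m\le\Pi$.

In part (a) of stage $s$, repeat the following while some $u\in H_r$ is not $(r,s)$-blind to $B$. Choose $D\ge r$ with $|\mathrm{top}_u(D)\cap B|>D/s$. Replacing $D$ by $\min(\lfloor D\rfloor,m)$, we may assume that it is an integer in $[r,m]$. Add to $\Phi$ the triple $(s,u,D)$ and all good objects of $\mathrm{top}_u(D)$. Remove $\mathrm{top}_u(D)$ from $B$.

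Each repetition removes more than $D/s$ objects. By the invariant, the values $D$ used in the stage sum to at most $2\Pi$. By (3), each repetition adds at most $1+D/r\le2D/r$ symbols. So the stage adds at most $4\Pi/r$ symbols.

Part (b) adds at most $s|B|\le2\Pi$ edges to $F$, each of rank at least $r$. Every object that survives it has at least $s$ witnesses, and these remain witnesses in the smaller set. By Lemma 3.4 at most $\Pi/s$ objects survive, which is the invariant for stage $2s$.

Stage $s$ reads only triples that begin with $s$, so the procedure run on the final $\Phi$ behaves exactly as described. There are $\ell$ stages, which gives the bound on $|\Phi|$. Every edge of $F$ has stake at most $1/(\ell r)$. Step 2 adds at most $2\ell\Pi$ edges, and Step 3 adds stake at most $3/(2\ell r)$ per player. This gives the bound on $x(F)$.

Finally, let $u\in H_r$ and let $o\in N(u)$ be good. The last stage has $s>n$ and therefore empties $B$, so $o$ is removed at some point. If this happens in a part (a), then $o\in\Phi$. If it happens in a part (b), then $u$ is blind to $B$ at that moment and $\rho_u(o)\ge r$. So $u$ is a witness of $o$, and $(u,o)\in F$.

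All objects in $\Phi$ are good. If Step 3 reaches its threshold at $u$, then $x_u(F;Y)\ge1/(2\ell r)$. If it does not, then $F$ contains every edge from $u$ to a good object, and (4) gives the same bound. ∎

**Proof of the upper bound in Theorem 3.1:** Fix $r$ and take the expert of Lemma 3.5. Since $\ln M=O(\ell)$ and $r\le m\le\Pi$, its initial share $\mu$ satisfies
$$\ln(1/\mu)\le|\Phi|\ln M+\ln(e\ell)=O(\ell^2\Pi/r).$$
By Lemma 3.2,
$$\sum_{u\in H_r}\mathbf E[T_u]\ \le\ 2\ell r\,\big(8\ln(1/\mu)+6x(F)\big)\ =\ O(\ell^3\Pi+n)\ =\ O(\ell^4\pi+n).$$
Sum over the at most $\ell$ values of $r$. ∎

### 3.3 Lower Bound

Throughout this subsection the schedule is round-robin. Every player runs the algorithm faithfully, but according to a private, randomly chosen opinion of which objects are good. We then choose $H$ and $Y$ so that the opinions of the players in $H$ are correct on their menus. The choice does not depend on the algorithm's coins.

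**Lemma 3.6** $\mathrm{opt}(G)\ge n/8$.

**Proof:** Color every object and every player red or blue, and choose a *true* color, all uniformly and independently. Each player regards the objects of its own color as good. Let $Y$ consist of the objects of the true color. Let $H$ consist of the players of the true color that have a neighbor in $Y$.

With probability at least $1/2$, the menu of $u$ contains both colors. Given the colors of the objects, the first probe of $u$ is independent of the color of $u$, so the two differ with probability $1/2$. Independently, $u$ has the true color with probability $1/2$. If all three events occur, then $u$ is honest and makes a bad probe. ∎

The next lemma says that many sets of small load can serve as decoys for one another.

**Lemma 3.7** *Let $S_1,\dots,S_J$ be sets of edges such that $\mathrm{load}_{S_j}(u)\le b$ whenever $u$ is incident to $S_j$. Call $(j,o)$ an **option** of $u$ if $(u,o)\in S_j$. Let $U$ be a set of players, each having between $b$ and $64b$ options, with no object occurring in more than $\nu$ of its options. Then*
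$$\mathrm{opt}(G)\ \ge\ \frac{|U|}{256\,J}\left\lfloor\frac b{2\nu}\right\rfloor .$$

**Proof:** Let $\alpha=1/(64b)$ and $t=\lfloor b/(2\nu)\rfloor$. Independently, each $u\in U$ picks at most one option, each with probability $\alpha$. If $u$ picks $(j,o)$, we call $j$ its *label* and $o$ its *target*, and $u$ regards only $o$ as good. Players that pick nothing regard every object as bad. Let $p_u\ge b\alpha=1/64$ be the probability that $u$ picks something.

Say that $u$ *clashes* if another player with the same label has its target in $N(u)$. By the load bound, $u$ picks an option and clashes with probability at most $p_u\,b\alpha=p_u/64$.

Fix the coins and the picks of the other players. Let $R$ be the set of objects in the first $t$ probes of $u$ when it regards every object as bad. The set $R$ does not depend on the pick of $u$. If the target is outside $R$, then the first $t$ probes of $u$ all fail. The target is in $R$ with probability at most $t\nu\alpha\le p_u/2$.

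Thus, with probability at least $p_u(1-\frac12-\frac1{64})\ge\frac1{256}$, player $u$ has a label, does not clash, and fails $t$ times.

For each $j$, let $H_j$ be the set of players with label $j$ that do not clash, and let $Y_j$ be the set of their targets. Each member of $H_j$ has exactly one object of $Y_j$ in its menu, namely its target. So the execution above is a legal execution with honest set $H_j$ and good set $Y_j$, *for every $j$ simultaneously*. The expected costs of these $J$ environments sum to at least $t|U|/256$. Some $j$ and some outcome of the picks attain the average. ∎

**Proof of the lower bound in Theorem 3.1:** By Lemma 3.6 it suffices to prove $\mathrm{opt}(G)=\Omega(\pi/\ell^3)$. Let $K=\lceil\pi/\ell\rceil$. For each power of two $r\le m$, let $\mathcal S_r$ be the family of sets of exactly $K$ edges that have load at most $2r$ at every incident player.

Every ranking buries a set of at least $\pi$ edges. Splitting this set by rank into dyadic classes, we see:

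$(\ast)$ For every ranking there are an $r$ and a set $S\in\mathcal S_r$ whose edges all have rank at least $r$.

*Step 1: a well-spread distribution.* We claim that for some $r$ there is a distribution on $\mathcal S_r$ with
$$\sum_u\kappa_u\le\frac{2K}r,\qquad\text{where }\kappa_u=\max_o\Pr[(u,o)\in S].\tag{5}$$

Suppose not, and consider an $r$ with $\mathcal S_r$ nonempty. The left side of (5) is the maximum of $\mathbf E\sum_{(u,o)\in S}f_u(o)$ over all choices of a probability distribution $f_u$ on each menu. By the minimax theorem, a single such choice satisfies $\sum_{(u,o)\in S}f_u(o)>2K/r$ for every $S\in\mathcal S_r$.

Let $R_u^r=\{o:f_u(o)>2/r\}$. Then $|R_u^r|<r/2$, and every $S\in\mathcal S_r$ contains an edge $(u,o)$ with $o\in R_u^r$. If $\mathcal S_r$ is empty, let $R_u^r=\emptyset$. Rank each menu by listing $R_u^1,R_u^2,R_u^4,\dots$ first, omitting repetitions. Every object of $R_u^r$ gets rank less than $r$, contradicting $(\ast)$.

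*Step 2: comparable players.* Fix $r$ and a distribution satisfying (5). Let $\sigma_u$ be the expected number of edges of $S$ at $u$. Then $\sum_u\sigma_u=K$ and $\sigma_u\le\min(2r,m)$.

By (5), the players with $\kappa_u>8\sigma_u/r$ contribute at most $K/4$ to this sum. So do the players with $\sigma_u<1/(4n)$. Split the rest into at most $2\ell$ dyadic classes by $\sigma_u$, and take the class that contributes most. We get a set $U_0$ and a number $\sigma\le2r$ such that
$$|U_0|\,\sigma\ge\frac K{8\ell},\qquad\text{and}\qquad\sigma\le\sigma_u<2\sigma,\quad\kappa_u\le\frac{8\sigma_u}r\quad\text{for }u\in U_0 .$$

*Step 3: sampling the decoys.* Draw $J=\lceil32r/\sigma\rceil\le34r/\sigma$ independent sets from the distribution, and consider $u\in U_0$.

Its number of options has mean $J\sigma_u\in[32r,68r]$. This number is a sum of independent terms in $[0,2r]$, so its variance is at most $2r$ times its mean. By Chebyshev's inequality it lies in $[16r,102r]$ with probability at least $3/4$.

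The number $X$ of its options that contain a given object is binomial, with mean at most $J\kappa_u\le544$. Put $\nu=\ell+800$. Then
$$\Pr[X>\nu]\le2^{-\nu}\,\mathbf E[2^X]\le2^{-\nu}e^{544}\le\frac1{4m}.$$

So $u$ meets the conditions of Lemma 3.7, with $b=2r$, with probability at least $1/2$. Fix a draw in which at least half of $U_0$ meets them.

If $r\ge\nu$, Lemma 3.7 gives
$$\mathrm{opt}(G)=\Omega\!\left(\frac{|U_0|\,r}{J\nu}\right)=\Omega\!\left(\frac{|U_0|\,\sigma}{\ell}\right)=\Omega\!\left(\frac\pi{\ell^3}\right).$$
If $r<\nu$, then $\pi\le\ell K\le2\ell rn=O(\ell^2n)$, and Lemma 3.6 suffices. ∎

## 4 The square-root law

Theorem 3.1 reduces questions about Byzantine collaboration to questions about the graph. In this section we answer several of them.

### 4.1 Bounds on the distrust number

**Theorem 4.1** *The following hold for every access graph $G$.*

1. *$\pi(G)\le\sqrt{m|E|}$. Hence $\mathrm{opt}(G)=\tilde O(n+\sqrt{m|E|})$.*
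2. *Suppose that all menus have size at most $d$. If the $0/1$ access matrix is within spectral norm $\lambda$ of the matrix whose entries all equal $\theta>0$, then $\pi(G)\le(d+\lambda\sqrt d)/\theta$.*
3. *If the objects can be ordered so that every menu is an interval, then $\pi(G)\le2m$.*

**Proof:** Take any ranking and any nonempty buried set $S$. Let $V$ be the set of players incident to $S$, and let $y_o$ be the number of edges of $S$ at the object $o$. For $u\in V$,
$$\sum_{o\in N(u)}y_o=\mathrm{load}_S(u)\le|N(u)|.\tag{6}$$
Therefore
$$\|y\|_2^2=\sum_{(u,o)\in S}y_o\le\sum_{u\in V}|N(u)|.\tag{7}$$

For Part 1, the Cauchy–Schwarz inequality and (7) give $|S|^2\le m\|y\|_2^2\le m|E|$.

For Part 2, let $A$ be the access matrix. By (6) and (7),
$$d|V|\ \ge\ \mathbf 1_V^{\mathsf T}Ay\ \ge\ \theta|V||S|-\lambda\sqrt{|V|}\,\|y\|_2\ \ge\ \theta|V||S|-\lambda\sqrt d\,|V| .$$

For Part 3, choose a minimal subfamily of the menus of $V$ that has the same union. No object lies in three of its intervals. Summing (6) over the subfamily gives $|S|\le2m$. ∎

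Let us interpret Part 2 for a biregular graph with player degree $d$ and object degree $\Delta$. We may take $\theta=d/m$, and $\lambda$ is then the second singular value. So $\pi\le m(1+\lambda/\sqrt d)$. If $\lambda=O(\sqrt d+\sqrt\Delta)$, which is the order of the Ramanujan bound, then $\pi=O(m+\sqrt{mn})$ and the cost is $\tilde O(n+m)$. Part 3 gives the same cost for the example in [4] of suppliers spread along a corridor of cities.

### 4.2 A graph on which distrust is expensive

We now show that Part 1 is nearly tight.

**Theorem 4.2** *There is a constant $c$ such that the following holds whenever $2\le d\le m\le nd$. Some access graph $G$ with at most $n$ players, at most $m$ objects and menus of size at most $d$ has*
$$\mathrm{opt}(G)=\Omega\!\left(n+\sqrt{nmd}\cdot e^{-c\sqrt{\ln(nd/m)}}\right).$$

**Proof:** Lemma 3.6 gives the term $n$, using $n$ players that share two objects. It therefore suffices to attain the second term. We may assume $n\le md$, since otherwise that term is at most $n$. Put
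$$Q=\left\lfloor\sqrt{nd/m}\right\rfloor,\qquad L=\lfloor d/Q\rfloor,\qquad C=\lfloor m/d\rfloor .$$
All three are at least $1$.

Behrend's theorem [8] gives a set $Z\subseteq\{0,\dots,\lceil Q/2\rceil-1\}$ of size $k=\Omega(Qe^{-c'\sqrt{\ln Q}})$, for an absolute constant $c'$, in which $z+z''=2z'$ implies $z=z'=z''$. Both sides of this equation lie in $[0,Q-1]$, so the implication also holds modulo $Q$.

We prove the bound $\Omega((k/Q)^2\sqrt{nmd})$, which implies the theorem. If $kL=1$, then $d<2Q$ and this quantity is at most $nd/Q^2=O(n)$. So assume $kL\ge2$. The graph consists of $C$ disjoint copies of the following one.

*Nodes:* For each $a\in\mathbb Z_Q$ there are $k$ players of *type* $a$ and $L$ objects of *class* $a$.

*Edges:* A player of type $a$ can probe all objects of the classes $a+z$, for $z\in Z$.

*Structure summary:* In all, there are $CQk\le n$ players and $CQL\le m$ objects. Every menu has size $kL\le d$.

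For $j\in\mathbb Z_Q$, let $S_j$ consist of all edges between type $j+z$ and class $j+2z$, over all $z\in Z$ and all copies. An edge between type $a$ and class $a+z$ lies in $S_{a-z}$ and in no other set. A player of type $j+z$ sees class $j+2z'$ only if $2z'-z\in Z$, which forces $z'=z$. So its load in $S_j$ is exactly $kL$.

*Executions:* Apply Lemma 3.7 to all players, with $J=Q$, $b=kL$ and $\nu=1$. It gives
$$\mathrm{opt}(G)\ \ge\ \frac{Ck}{256}\left\lfloor\frac{kL}2\right\rfloor=\Omega\!\left((k/Q)^2\,mQ\right)=\Omega\!\left((k/Q)^2\sqrt{nmd}\right).\qquad∎$$

**Conclusion.** For $m=n$, the worst-case cost is at least $n\,d^{1/2-o(1)}$ and at most $\tilde O(n\sqrt d)$. Taking $d=n$ gives $n^{3/2\pm o(1)}$. On the same graphs, honest players who knew one another would make at most $n$ bad probes, since they would never probe a bad object twice.

Most players in the hard environments are dishonest, but a global honest majority does not remove the obstacle. One can add $99n$ honest players who share two new good objects, and the bound is unaffected.

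## 5 Polynomial-time players

Algorithm WAGERALG uses exponentially many experts. We show that, under a standard assumption, no efficient algorithm can offer its guarantee.

The *planted clique conjecture* states the following for every $\delta>0$. No randomized polynomial-time test distinguishes, with error probability $o(1)$, the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\delta}\rceil$ random vertices.

**Theorem 5.1** *Assume the planted clique conjecture, and let $0<\varepsilon<1/2$. No algorithm whose steps take time polynomial in the sizes of $G$ and the billboard has worst-case expected cost at most $n^{1/2-\varepsilon}\,\mathrm{opt}(G)$ on every access graph $G$.*

We use a standard bound [17, Section 4.4]. An $a\times b$ matrix with independent centered entries in $[-1,1]$ has spectral norm $O(\sqrt a+\sqrt b+\tau)$ with probability at least $1-4e^{-\tau^2}$. The same holds for symmetric matrices whose entries on and above the diagonal are independent.

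**Proof:** Suppose that such an algorithm exists. Let
$$k=\lceil n^{1/2-\varepsilon/4}\rceil,\qquad m=n^3,\qquad t=\lceil mn^{-2\varepsilon/3}\rceil,\qquad h=n^{1-3\varepsilon/5},\qquad\theta=1-1/\sqrt2 .$$
We test a graph $X$ on $n$ vertices for a planted $k$-clique.

*The test.* First make an $n\times n$ matrix $C$ with unit diagonal, by the graph cloning device of [9]. If $\{u,v\}$ is an edge of $X$, set $C_{uv}=C_{vu}=0$. Otherwise draw these entries as two independent Bernoulli$(\theta)$ variables conditioned on not both being zero. Since $(1-\theta)^2=1/2$, a pair that is an edge with probability $1/2$ yields two independent Bernoulli$(\theta)$ entries.

Choose targets $g(1),\dots,g(n)$ independently and uniformly among $m$ objects. With probability at least $1-1/n$ they are distinct, and otherwise the test answers arbitrarily. Form an $n\times m$ access matrix in which column $g(v)$ is column $v$ of $C$, and all other entries are independent Bernoulli$(\theta)$. With probability $1-o(1)$ this defines an access graph $G$ whose menus all have size at least $\theta m/2$.

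Simulate $t$ round-robin rounds, with each player $u$ regarding only $g(u)$ as good. Let $W$ be the set of players that find their targets. Let $X_W$ be the principal submatrix on $W$ of the $\pm1$ adjacency matrix of $X$, with zero diagonal. Answer "planted" if $|W|>h$ or $\|X_W\|\ge k/3$.

*No clique.* The pair $(G,g)$ is within total variation distance $1/n$ of the following distribution. The targets are independent and uniform, the entries $(u,g(u))$ equal $1$, and all other entries are independent Bernoulli$(\theta)$.

Under that distribution, given $G$, the targets are independent and uniform in their menus. As in the proof of Lemma 3.7, $u$ then belongs to $W$ with probability at most $t/|N(u)|$. When all menus are large, the expected size of $W$ is thus $O(nt/m)=o(h)$. So $|W|\le h$ with probability $1-o(1)$.

By the matrix bound and a union bound, with probability $1-o(1)$ all principal submatrices of order at most $h$ have norm $O(\sqrt{h\log n})=o(k)$. So the test is correct with probability $1-o(1)$.

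*Planted clique $K$.* Each $u\in K$ has exactly one object of $g(K)$ in its menu. The simulation is therefore a legal execution with $H=K$ and $Y=g(K)$.

The access matrix differs from an independent Bernoulli$(\theta)$ matrix only in a $k\times k$ block and in the entries $(u,g(u))$. The difference has norm at most $k+1$. So with probability $1-o(1)$, Part 2 of Theorem 4.1 applies with $\lambda=O(\sqrt m)$ and $d=m$. It gives $\pi(G)=O(m)$, and Theorem 3.1 gives $\mathrm{opt}(G)=O(m\ell^5)$.

Every member of $K\setminus W$ makes $t$ bad probes. For such a graph, the expected size of $K\setminus W$ is therefore
$$O\!\left(n^{1/2-\varepsilon}\,m\ell^5/t\right)=O\!\left(n^{1/2-\varepsilon/3}\ell^5\right)=o(k).$$
With probability $1-o(1)$, the set $W$ contains a clique of size at least $k/2$. Then $\|X_W\|\ge k/2-1\ge k/3$, and the test is again correct. This contradicts the conjecture. ∎

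## 6 Conclusions

Under full access, honest players can nearly afford to ignore the question of whom to trust. Under partial access this depends on the graph, and the distrust number determines the cost up to polylogarithmic factors. Distrust is almost free on lines and on good expanders. In the worst case it puts the players halfway, on a logarithmic scale, between perfect cooperation and none.

Several questions remain. Theorem 5.1 leaves open whether the bound $\tilde O(n+\sqrt{m|E|})$ can be attained in polynomial time. We do not know whether our upper bound holds against an adversary that sees future coin flips, or what the characterization becomes when the number of dishonest players is known to be small. It would also be interesting to know whether the factor lost through Behrend's construction is inherent.
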